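\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\begin{document}
\title{From Complexity to Simplicity Based on Relative Error:
A Short Proof for Biased Min-Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Biased min-consensus is a distributed protocol that computes shortest
paths in continuous time. Zhang and Li showed that it converges from
every initial state on a finite undirected connected graph with
positive weights and at least one leader. Their proof rests on six
lemmas and differentiates nonsmooth functions. In this paper, we
obtain the whole theorem from one elementary inequality. Adding a
constant to all states does not change the dynamics, and a large
constant makes every relative error smaller than one. The inequality
then prevents the relative errors from reaching a decaying exponential
bound. Convergence, Lyapunov stability and uniqueness of the
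equilibrium for given leader values follow together, with an explicit
rate. The rate depends on the size of the initial error, and a 3-node
example shows that this cannot be avoided.
\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{onsensus} protocols let the nodes of a network
compute a global quantity by talking only to their neighbors
\cite{osm}. Zhang and Li \cite{zl} added the edge weights to a
min-consensus protocol as a bias, and found that the nodes then
compute shortest paths to the leaders. Their main result
\cite[Theorem~1]{zl} is the global asymptotic convergence of this
protocol. They prove it by differentiating the largest and the smallest
node velocity, studying the limiting behavior of the sets of nodes
that attain them, and separately bounding the states.

The protocol has since been analyzed in several ways. Its
discrete-time form was treated in \cite{zl2,mdb}. In continuous time,
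Mo and Yu \cite{my} designed a nonsmooth Lyapunov function and
obtained exponential convergence when all initial states are
overestimates. Asymptotic stability of a more general protocol was
established in \cite{gen}. Mo and Wang \cite{mw} studied time-varying
gains and perturbed weights, using generalized derivatives, induction
over layers of the graph and small-gain theory. Huang {\it et al.}
\cite{hzm} bounded the error by induction along a shortest path, again
for overestimates. Recently, Mo {\it et al.} \cite{mqd} gave an
exponential bound for the general protocol started from overestimates.
They handled arbitrary initial states for a modified protocol, through
boundedness lemmas and an induction over the ordered distances.
Convergence can also be deduced from general theorems, such as that of
Borkar and Soumyanath \cite{bs} on nonexpansive maps or that of
Feyzmahdavian {\it et al.} \cite{fcj} on power control. In that case
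the work lies in the proof of the general theorem.

The difficult case is that of underestimates. An overestimate is
controlled by the next node on a shortest path, whereas nodes whose
states are too low can hold each other down around a cycle. We show
that the two cases become one when the error is measured relative to
the equilibrium value, after a shift of the origin. The resulting
proof needs no generalized derivative, invariance principle,
boundedness lemma or induction over the graph.

Comparing a state with multiples of a fixed point is an old idea.
Lemma~1 below is a shortest path version of the estimate used by
Lincoln and Rantzer \cite{lr} for value iteration. It is also a
quantitative form of the scalability property of Yates \cite{yates},
whose continuous-time consequences are studied in \cite{fcj}. Sargent
and Stachurski \cite[Sec.~8.3.5.1]{ss} use the related concavity of
the Bellman operator for shortest paths in discrete time. Examining
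the first time at which a bound fails is a standard device as well.
What we add is the combination of these ideas with a shift fitted to
the initial error. None of the cited results is assumed.

Section~\ref{sec.2} fixes the notation, and Section~\ref{sec.3} proves
the convergence theorem. Section~\ref{sec.4} identifies the limit with
the shortest path solution. Section~\ref{sec.5} works out an example,
and Section~\ref{sec.6} concludes. For finite undirected connected
graphs with positive weights and at least one leader, our
contributions are the following.
\begin{itemize}
\item[1)] A short, self-contained proof of \cite[Theorem~1]{zl} is
given, for arbitrary real initial states of both leaders and followers.
\item[2)] The same proof yields an explicit exponential bound that
covers underestimates. Its rate depends on the initial error, which is
shown to be necessary in general.
\end{itemize}

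\section{Background}\label{sec.2}
This section collects the notation and the standing assumptions, which
are those of \cite{zl}.

\subsection{Graph Theory}
Throughout, $\mathbb{G}=(\mathbb{V},\mathbb{E})$ is an undirected
connected graph on $\mathbb{V}=\{1,\dots,n\}$ with $n\geq2$, and
$\mathbb{N}(i)$ is the set of neighbors of node $i$. Each edge has a
weight $w_{ij}>0$, and $\underline{w}>0$ is the smallest edge weight.
A walk is a finite sequence of nodes in which consecutive nodes are
neighbors. Its length is the sum of the weights of the edges it
traverses, and it is a path if no node is repeated. For
$\mathbf{x}\in\mathbb{R}^n$, we write $\|\mathbf{x}\|=\max_i|x_i|$.

\subsection{Leaders and Followers}
Node $i$ holds a real state $x_i$. The nodes are partitioned into a
nonempty set $\mathbb{S}_1$ of leaders, whose states stay fixed, and a
set $\mathbb{S}_2$ of followers. Since the leaders never move,
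uniqueness and stability of an equilibrium are understood among states
with the given leader values. These values may differ from one
another and may have any sign.

\section{Biased Min-Consensus}\label{sec.3}
We first recall the protocol and its equilibrium. We then prove one
inequality and deduce stability from it.

\subsection{Protocol}
Let $f_i(\mathbf{x})=\min_{j\in\mathbb{N}(i)}\{x_j+w_{ij}\}$. For a
constant $\varepsilon>0$, the protocol of \cite{zl} is
\begin{equation}\label{protocol}
\begin{cases}
\dot{x}_i=0, & i\in\mathbb{S}_1,\\
\varepsilon\dot{x}_i=-x_i+f_i(\mathbf{x}), & i\in\mathbb{S}_2.
\end{cases}
\end{equation}
The right-hand side is globally Lipschitz, so each initial state
determines a unique continuously differentiable solution on
$[0,+\infty)$. An equilibrium with the given leader values is a
solution $\mathbf{x}^*$ of
\begin{equation}\label{equil}
\begin{cases}
x_i^*=x_i(0), & i\in\mathbb{S}_1,\\
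x_i^*=f_i(\mathbf{x}^*), & i\in\mathbb{S}_2.
\end{cases}
\end{equation}

Bellman's construction \cite{bellman} provides one. Consider the walks
$P$ that start at $i$ and stop at the first leader $s(P)$ they meet,
and put
\begin{equation}\label{walks}
x_i^*=\min_{P}\{\mathrm{length}(P)+x_{s(P)}(0)\}.
\end{equation}
Such walks exist by connectivity. The minimum is attained, because
deleting a cycle shortens a walk and there are finitely many paths.
For a leader, the only such walk has no edges. For a follower, each
one is an edge to a neighbor $j$ followed by such a walk from $j$.
These two facts give the two lines of (\ref{equil}).

\subsection{Properties}
Only one property of the protocol is needed. It says that $f_i$
reduces a relative error of at most one.

{\it Lemma 1:} Let $\mathbf{x}^*$ satisfy (\ref{equil}) and let
$0\leq\lambda\leq1$. If $|x_j-x_j^*|\leq\lambda x_j^*$ for all
$j\in\mathbb{V}$, then
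\begin{equation*}
|f_i(\mathbf{x})-x_i^*|\leq\lambda(x_i^*-\underline{w}),
\quad\forall i\in\mathbb{S}_2.
\end{equation*}

{\it Proof:} For $j\in\mathbb{N}(i)$, add $w_{ij}$ to
$(1-\lambda)x_j^*\leq x_j\leq(1+\lambda)x_j^*$ and use
$w_{ij}\geq\underline{w}$ to get
\begin{align*}
x_j+w_{ij}&\geq(1-\lambda)(x_j^*+w_{ij})+\lambda\underline{w},\\
x_j+w_{ij}&\leq(1+\lambda)(x_j^*+w_{ij})-\lambda\underline{w}.
\end{align*}
Now minimize over $j\in\mathbb{N}(i)$. Since $1\pm\lambda\geq0$ and
$f_i(\mathbf{x}^*)=x_i^*$, we obtain
$(1-\lambda)x_i^*+\lambda\underline{w}\leq f_i(\mathbf{x})
\leq(1+\lambda)x_i^*-\lambda\underline{w}$. \hfill$\Box$

\subsection{Stability}
We can now prove the theorem of Zhang and Li, together with a rate.

{\it Theorem 1:} Let $\mathbb{G}$ be a finite undirected connected
graph with positive weights and at least one leader, and let
$\mathbf{x}(0)\in\mathbb{R}^n$ be arbitrary. With $\mathbf{x}^*$ given
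by (\ref{walks}), put $r=\|\mathbf{x}(0)-\mathbf{x}^*\|$ and
$D=\max_ix_i^*-\min_ix_i^*$. If $r=0$, the solution of
(\ref{protocol}) stays at $\mathbf{x}^*$. Otherwise, for all $t\geq0$,
\begin{equation}\label{rate}
\|\mathbf{x}(t)-\mathbf{x}^*\|\leq
2r\exp\left(-\frac{\underline{w}\,t}{2\varepsilon(r+D)}\right).
\end{equation}
In particular, for the given leader values, $\mathbf{x}^*$ is the only
equilibrium and is globally asymptotically stable.

{\it Proof:} The case $r=0$ follows from uniqueness of solutions. Let
$r>0$ and $L=r+D$. Adding the same constant to all entries of
$\mathbf{x}(t)$ and $\mathbf{x}^*$ preserves (\ref{protocol}),
(\ref{equil}) and both sides of (\ref{rate}). As $D<L$, we may
therefore assume that
\begin{equation*}
L<x_i^*<2L,\quad\forall i\in\mathbb{V}.
\end{equation*}
Let $\lambda(t)=(r/L)\exp(-\underline{w}\,t/(2\varepsilon L))$, which
lies in $(0,1]$. We claim that
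\begin{equation}\label{claim}
|x_i(t)-x_i^*|<\lambda(t)x_i^*,\quad
\forall i\in\mathbb{V},~\forall t\geq0.
\end{equation}
This implies (\ref{rate}) because $x_i^*<2L$, and it holds at $t=0$
because $x_i^*>L$.

If the claim fails, then by continuity it fails at a first time
$\tau>0$. At that time, (\ref{claim}) holds with ``$\leq$'' at every
node and with equality at some node $i$. This node is a follower,
since leaders have zero error. Let $\sigma=\pm1$ be the sign of
$x_i(\tau)-x_i^*$. The differentiable function
\begin{equation*}
g(t)=\lambda(t)x_i^*-\sigma(x_i(t)-x_i^*)
\end{equation*}
is positive before $\tau$ and zero at $\tau$, so $\dot{g}(\tau)\leq0$.
However, at time $\tau$, protocol (\ref{protocol}), the bound
$x_i^*<2L$ and Lemma~1 give
\begin{align*}
\varepsilon\dot{g}
&=-\lambda\underline{w}\,\frac{x_i^*}{2L}+\sigma(x_i-x_i^*)
  -\sigma(f_i(\mathbf{x})-x_i^*)\\
&>-\lambda\underline{w}+\lambda x_i^*-\lambda(x_i^*-\underline{w})=0.
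\end{align*}
This contradiction proves (\ref{claim}), and hence (\ref{rate}).

By (\ref{rate}), the error never exceeds $2r$ and tends to zero, which
is global asymptotic stability. Any equilibrium with the same leader
values is a constant solution tending to $\mathbf{x}^*$, so it equals
$\mathbf{x}^*$. \hfill$\Box$

{\it Remark 1:} Symmetry of the edges was never used, and connectivity
served only to define (\ref{walks}). The proof thus applies unchanged
to a finite directed graph with positive weights in which every
follower can reach a leader, with $\mathbb{N}(i)$ the set of
out-neighbors of $i$.

\section{Equivalence to Shortest Path Planning}\label{sec.4}
Since the limit is given by (\ref{walks}), the second theorem of
\cite{zl} follows at once.

{\it Theorem 2:} In the setting of Theorem~1, suppose that $x_i(0)=0$
for all $i\in\mathbb{S}_1$. Then the limit $x_i^*$ of $x_i(t)$ is the
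length of a shortest path from $i$ to $\mathbb{S}_1$. Such a path is
traced by starting at $i$ and moving from each follower $k$ to any
neighbor that attains the minimum in $f_k(\mathbf{x}^*)$.

{\it Proof:} A walk to $\mathbb{S}_1$ is not lengthened by cutting it
at its first leader or by deleting cycles. Hence (\ref{walks}) is the
length of a shortest path from $i$ to $\mathbb{S}_1$. By
(\ref{equil}), a move of the stated kind from $k$ to $j$ satisfies
$x_k^*-x_j^*=w_{kj}>0$. No node is therefore repeated, the moves end
at a leader, and their weights add up to $x_i^*$. \hfill$\Box$

\section{Illustrative Example with a 3-Node Graph}\label{sec.5}
The time constant in (\ref{rate}) grows linearly with $r$. An example
that can be solved by hand shows that this growth belongs to the
protocol itself.

Take the path $1-2-3$ with unit weights, and let node 1 be the only
leader, with $x_1=0$. Then $\mathbf{x}^*=(0,1,2)$. Start from
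$x_2(0)=x_3(0)=-M$ with $M>0$, so that $r=M+2$. While $x_3\leq0$, we
have $f_2(\mathbf{x})=x_3+1$ and $f_3(\mathbf{x})=x_2+1$. Thus
\begin{equation*}
x_2(t)=x_3(t)=-M+t/\varepsilon,\quad0\leq t\leq\varepsilon M.
\end{equation*}
During this interval the two followers listen only to each other, and
the error is $r-t/\varepsilon$. At $t=\varepsilon M/2$ it still
exceeds $r/2$. Letting $M\rightarrow+\infty$, we see that no bound
$\|\mathbf{x}(t)-\mathbf{x}^*\|\leq Cr\exp(-pt)$ can hold with
constants $C,p>0$ independent of the initial state, whatever the value
of $\varepsilon$. A bound of that form requires a restriction on the
graph or on the initial states, such as the overestimate assumption in
\cite{my,mqd}.

\section{Conclusions}\label{sec.6}
On a finite connected graph with positive weights and at least one
leader, the global asymptotic stability of biased min-consensus
follows from a shift of the origin, one inequality between minima, and
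the sign of one derivative. The argument treats overestimates and
underestimates together. It also gives an exponential bound from every
initial state, with a time constant whose linear growth in the initial
error cannot be improved in general.

\begin{thebibliography}{99}
\bibitem{osm} R. Olfati-Saber and R. M. Murray, ``Consensus problems
in networks of agents with switching topology and time-delays,''
{\it IEEE Trans. Autom. Control}, vol.~49, no.~9, pp.~1520--1533, 2004.

\bibitem{zl} Y. Zhang and S. Li, ``From simplicity to complexity based
on consensus: A case study,'' arXiv:1610.09482, 2016. See also
``Distributed biased min-consensus with applications to shortest path
planning,'' {\it IEEE Trans. Autom. Control}, vol.~62, no.~10,
pp.~5429--5436, 2017. Theorem numbers refer to the preprint.

\bibitem{zl2} Y. Zhang and S. Li, ``Perturbing consensus for
complexity: A finite-time discrete biased min-consensus under
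time-delay and asynchronism,'' {\it Automatica}, vol.~85,
pp.~441--447, 2017.

\bibitem{mdb} Y. Mo, S. Dasgupta, and J. Beal, ``Robustness of the
adaptive Bellman-Ford algorithm: Global stability and ultimate
bounds,'' {\it IEEE Trans. Autom. Control}, vol.~64, no.~10,
pp.~4121--4136, 2019.

\bibitem{my} Y. Mo and L. Yu, ``A Lyapunov analysis of the
continuous-time adaptive Bellman-Ford algorithm,'' {\it Syst. Control
Lett.}, vol.~157, Art. no.~105045, 2021.

\bibitem{gen} Y. Mo {\it et al.}, ``Global asymptotic stability of a
general biased min-consensus protocol,'' {\it IET Control Theory
Appl.}, 2021.

\bibitem{mw} Y. Mo and H. Wang, ``The distributed biased min-consensus
protocol revisited: Pre-specified finite time control strategies and
small-gain based analysis,'' arXiv:2405.08599, 2024.

\bibitem{hzm} Z. Huang, W. Zhou, and Y. Mo, ``An early termination
strategy for the distributed biased min-consensus protocol under
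disturbances,'' arXiv:2509.19832, 2025.

\bibitem{mqd} Y. Mo, J. Qin, and S. Dasgupta, ``Fully distributed
singularity-free prescribed-time stabilization of the continuous-time
generalized adaptive Bellman-Ford algorithm,'' arXiv:2607.26424, 2026.

\bibitem{bs} V. S. Borkar and K. Soumyanath, ``An analog scheme for
fixed point computation. I. Theory,'' {\it IEEE Trans. Circuits
Syst.~I}, vol.~44, no.~4, pp.~351--355, 1997.

\bibitem{fcj} H. R. Feyzmahdavian, T. Charalambous, and M. Johansson,
``Asymptotic and exponential stability of a general class of
continuous-time power control laws in wireless networks,'' in
{\it Proc. IEEE Conf. Decision and Control}, 2013.

\bibitem{lr} B. Lincoln and A. Rantzer, ``Relaxing dynamic
programming,'' {\it IEEE Trans. Autom. Control}, vol.~51, no.~8,
pp.~1249--1260, 2006.

\bibitem{yates} R. D. Yates, ``A framework for uplink power control in
cellular radio systems,'' {\it IEEE J. Sel. Areas Commun.}, vol.~13,
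no.~7, pp.~1341--1347, 1995.

\bibitem{ss} T. J. Sargent and J. Stachurski, {\it Dynamic
Programming: Finite States}, arXiv:2401.10473, 2024.

\bibitem{bellman} R. Bellman, ``On a routing problem,'' {\it Quart.
Appl. Math.}, vol.~16, no.~1, pp.~87--90, 1958.
\end{thebibliography}
\end{document}
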